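# Bayes linear identification of covariance matrices for time-varying dynamic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification theorem is proved for the covariance matrices of a multivariate dynamic linear model whose known coefficient matrices change with time. It requires no observability, stability, excitation or normality. Suppose that the coefficients obey a mild average growth bound, and that the transition determinants are at least $\delta_t$ in modulus, where $\delta_t\in(0,1]$ is non-increasing. Then products of forward and backward forecast errors recover the observational covariance matrix with mean squared error $O(1/\sum_{t\le n}\delta_t^2)$, even if the state variance changes with time. For every such sequence, no estimator has a better worst-case rate. A family of linear functions of the state covariance matrix is also identified, with a sharp worst-case rate for the average error.

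## 1 Introduction

Learning the variances of a dynamic linear model (DLM) is difficult because observation error and movement of the state both contribute to the variation of a single series. Wilkinson and Goldstein (1995) separated the two without distributional assumptions. They treat constant models in which $HF^T=F^TG$ for an invertible matrix $H$. Their main theorem states that quadratic products of one-step and two-step differences then identify the observational covariance matrix $V^\nu$, together with the function $F^TV^\omega F$ of the state covariance matrix $V^\omega$.

The same problem has a long history in control theory, going back to Mehra (1970) and Bélanger (1974). For constant models, Odelson, Rajamani and Rawlings (2006) and Rajamani and Rawlings (2009) give conditions for uniqueness, and the role of a non-singular $G$ is already visible in the latter. For time-varying models, Duník, Kost and Straka (2018) use differences of observations under an observability assumption. Moghe, Akella and Zanetti (2021) prove convergence under uniform observability, uniform controllability and persistent excitation. Kost, Duník, Punčochář and Straka (2025) dispense with observability, but assume a rank condition that is checked numerically. They note that an analytical account of identifiability is lacking for such models.

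The closest finite-sample result known to us is that of Kozdoba, Moroshko, Mannor and Crammer (2022). They take scalar observations, $G_t=I$, a state covariance proportional to $I$, and sub-Gaussian errors. Their error bound for the observational variance has order $n^{-1/2}\log^2n$, multiplied by factors depending on the smallest regressor and on a spectral gap of the design.

Here we allow general time-varying coefficients, and show that the rate at which $V^\nu$ can be guaranteed to be learned is governed by the determinants of the transition matrices. In particular, the mean squared error is $O(1/n)$ in *every* model with bounded $F_t$, $G_t$ and $G_t^{-1}$, with no rank or gap condition to verify. In a constant model, $F^TV^\omega F$ cannot in general be identified unless $H$ exists. We replace it by $F_t^TV^\omega G_t^{-T}F_{t-1}$, which is equivalent to it in the original setting. Theorem 6 gives the upper bounds, and Theorem 7 gives matching lower bounds for arbitrary estimators.

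Several ingredients have precedents. Products of differences over disjoint intervals were used to isolate observation noise by Roll (1984) and Li and Linton (2022). Running one filter in each direction is the smoothing device of Fraser and Potter (1969). Controlling many prediction variances through one determinant is familiar from Lai and Wei (1982). Our contribution is a choice of backward filter for which these ideas work in a general DLM, and the sharp rates that follow. A dynamic regression serves as the main illustration.

## 2 The dynamic linear model

### 2.1 The general model

For $t\ge1$, let the $r$-dimensional observation $X_t$ and the $p$-dimensional state $\Theta_t$ satisfy
$$
X_t=F_t^T\Theta_t+\nu_t,\qquad \Theta_t=G_t\Theta_{t-1}+\omega_t. \tag{1}
$$
The matrices $F_t$ and $G_t$ are known and fixed in advance. We subtract prior means, so that $\Theta_0$ and all the errors are centred.

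We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\preceq$ for the non-negative definite order, and $e_i$ for a standard basis vector.

Two conditions will be placed on the coefficients. The first is that, for some $\beta\ge1$,
$$
\prod_{t=1}^n\det(I+F_tF_t^T)\det(I+G_t^TG_t)\le\beta^n\qquad\forall n\ge1. \tag{2}
$$
This asks only that the running averages of $\log(1+\|F_t\|+\|G_t\|)$ be bounded. The second is that, for some sequence $1\ge\delta_2\ge\delta_3\ge\cdots$ of positive numbers,
$$
\prod_{t=2}^n|\det G_t|\ge\prod_{t=2}^n\delta_t\qquad\forall n\ge2. \tag{3}
$$
Every model with invertible $G_t$ satisfies (3) for some such sequence. The state may be explosive, and any part of it may be unobservable.

### 2.2 Example

Let $X_t$ be the sales of one product, and let $u_t\in\mathbb R^p$ record planned prices and promotions. A regression with drifting coefficients is
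$$
X_t=u_t^T\Theta_t+\nu_t,\qquad\Theta_t=\Theta_{t-1}+\omega_t. \tag{4}
$$
Condition (3) holds with $\delta_t=1$, and (2) holds exactly when
$$
\sup_n\frac1n\sum_{t\le n}\log(1+\|u_t\|^2)<\infty. \tag{5}
$$
The regressors may be collinear, or may vanish for arbitrarily long periods.

### 2.3 Bayes linear adjustment

As in Wilkinson and Goldstein (1995), random matrices carry the inner product ${\rm E}\,{\rm Tr}(AB^T)$. Let ${\rm E}_n(Y)$ be the orthogonal projection of $Y$ onto the matrices whose entries are polynomials of degree at most two in $X_1,\dots,X_n$. This projection acts entry by entry. The adjusted variance is
$$
{\rm Var}_n(Y)={\rm E}\|Y-{\rm E}_n(Y)\|^2,
$$
and $Y$ is *identified* if ${\rm Var}_n(Y)\to0$.

## 3 Quadratic products

Conditions (2) and (3) are not used in this section.

### 3.1 Beliefs about the unobservable products

List $\Theta_0,\omega_1,\nu_1,\omega_2,\nu_2,\dots$ as $\xi_0,\xi_1,\dots$. Call two random matrices *entrywise orthogonal* if every entry of one is orthogonal, in mean square, to every entry of the other. We use three assumptions.

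**(B1)** ${\rm E}\|\xi_i\|^4\le\kappa$ for all $i$, and the matrices $\xi_i\xi_j^T$, $i<j$, are mutually entrywise orthogonal.

**(B2)** $\nu_t\nu_t^T=V^\nu+S_t^\nu$, where $V^\nu,S_1^\nu,S_2^\nu,\dots$ are symmetric and mutually entrywise orthogonal.

**(B3)** $\omega_t\omega_t^T=V^\omega+S_t^\omega$, with the same properties.

The last two are the representations supplied by second-order exchangeability (Goldstein 1986), as used by Wilkinson and Goldstein. The first makes explicit the orthogonality that lets cross products average out, and extends it to the initial state. Each of $V^\nu,S_t^\nu,V^\omega,S_t^\omega$ has mean squared norm at most $\kappa$.

Given the moment bound, (B1) holds whenever the $\xi_i$ are independent and centred conditionally on some underlying quantities. Thus (B1) and (B2) allow an unknown state variance that changes at every step.

For a given $n$, stack $\Theta_0,\omega_1,\nu_1,\dots,\omega_n,\nu_n$ into one vector $\xi$, and partition matrices acting on $\xi$ accordingly. A vector $Y$ of linear forms in $\xi$ has a coefficient matrix $L(Y)$, so that $Y=L(Y)\xi$. Linear independence of such forms always refers to their coefficients.

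Let $\mathcal E$ be the space of pairs $\Delta=(\Delta^\omega,\Delta^\nu)$ of symmetric matrices of orders $p$ and $r$, with the trace inner product $\langle\cdot,\cdot\rangle$. Put $\vartheta=(V^\omega,V^\nu)$. Let $\Lambda(\Delta)$ be block diagonal, with block $0$ for $\Theta_0$, block $\Delta^\omega$ for each $\omega_t$, and block $\Delta^\nu$ for each $\nu_t$.

**Lemma 1.** *Under (B1), for every constant matrix $A$ and every vector $Y$ of linear forms,*
$$
{\rm E}\Big(\sum_{i\ne j}\xi_i^TA_{ij}\xi_j\Big)^2\le2\kappa\|A\|^2,\qquad {\rm E}\|Y\|^4\le6\kappa\|L(Y)\|^4. \tag{6}
$$
*Under (B1)–(B3),*
$$
{\rm E}\big(\xi^TA\xi-{\rm Tr}[A\Lambda(\vartheta)]\big)^2\le5\kappa\|A\|^2. \tag{7}
$$

*Proof.* The first sum in (6) equals $\sum_{i<j}\xi_i^T(A_{ij}+A_{ji}^T)\xi_j$. Its terms are orthogonal, with mean squares at most $\kappa\|A_{ij}+A_{ji}^T\|^2$. This gives the first bound.

For the second, take $A=L(Y)^TL(Y)$. The block diagonal part of $\xi^TA\xi$ has root mean square at most $\sqrt\kappa\,{\rm Tr}A$, and the remainder has root mean square at most $\sqrt{2\kappa}\,{\rm Tr}A$. Now use $(1+\sqrt2)^2<6$.

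The quantity in (7) is the sum of four terms: the off-diagonal part, $\Theta_0^TA_{00}\Theta_0$, an orthogonal sum in the $S_t^\omega$, and an orthogonal sum in the $S^\nu_t$. They involve disjoint sets of blocks of $A$. Their mean squares are at most $2\kappa,\kappa,\kappa,\kappa$ times the squared norms of those sets of blocks. The triangle and Cauchy–Schwarz inequalities give (7). $\square$

### 3.2 Information in the observable products

Let $L$ be the coefficient matrix of $X=(X_1^T,\dots,X_n^T)^T$. It has full row rank. Put $\Pi=L^T(LL^T)^{-1}L$, and note that $\Pi\xi$ is observable. Define a non-negative definite operator $J_n$ on $\mathcal E$ by
$$
\langle\Delta,J_n\Delta'\rangle={\rm Tr}[\Pi\Lambda(\Delta)\Pi\Lambda(\Delta')].
$$
If $Y$ is an invertible linear transformation of $X$ with $\Gamma=L(Y)L(Y)^T\succeq I$, then
$$
\langle\Delta,J_n\Delta\rangle=\|\Gamma^{-1/2}L(Y)\Lambda(\Delta)L(Y)^T\Gamma^{-1/2}\|^2\le\|L(Y)\Lambda(\Delta)L(Y)^T\|^2. \tag{8}
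$$

Lower bounds will refer to the following *normal specification*. Give $\vartheta$ the density $\pi$ proportional to $(\frac14-\|\vartheta-(I,I)\|^2)_+^2$. Given $\vartheta$, let $\Theta_0,\omega_t,\nu_t$ be independent centred normal vectors with variances $I,V^\omega,V^\nu$. Finally, multiply all these vectors by a common constant, and $\vartheta$ by its square, so that their largest fourth moment is $\kappa$. Assumptions (B1)–(B3) then hold.

The next lemma combines two standard tools: quadratic estimation of variance components (Rao 1971; LaMotte 1973) and the van Trees inequality (Gill and Levit 1995).

**Lemma 2.** *Let $a\in\mathcal E$.*

*(i) Under (B1)–(B3), ${\rm Var}_n\langle a,\vartheta\rangle\le7\kappa\langle a,(I+J_n)^{-1}a\rangle$.*

*(ii) Under the normal specification, for every measurable function $Z$ of $X$ and every non-zero $\Delta\in\mathcal E$,*
$$
{\rm E}(Z-\langle a,\vartheta\rangle)^2\ge\frac{c\kappa\langle a,\Delta\rangle^2}{\langle\Delta,(I+J_n)\Delta\rangle},
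$$
*where $c>0$ depends only on $p$ and $r$.*

*Proof.* (i) Put $\Delta=(I+J_n)^{-1}a$ and $A=\Pi\Lambda(\Delta)\Pi$. Then $\xi^TA\xi$ is a quadratic form in $X$, and
$$
{\rm Tr}[A\Lambda(\vartheta)]=\langle J_n\Delta,\vartheta\rangle=\langle a,\vartheta\rangle-\langle\Delta,\vartheta\rangle.
$$
By (7) and ${\rm E}\|\vartheta\|^2\le2\kappa$, the mean squared error of this form is at most
$$
\Big(\sqrt{5\kappa\langle\Delta,J_n\Delta\rangle}+\sqrt{2\kappa}\,\|\Delta\|\Big)^2\le7\kappa\langle\Delta,(I+J_n)\Delta\rangle=7\kappa\langle a,(I+J_n)^{-1}a\rangle.
$$

(ii) Rescaling multiplies the risk and $\kappa$ by the same factor, so we may work before rescaling. We may also assume ${\rm E}Z^2<\infty$. Let $S$ be the derivative, in the direction $\Delta$, of the log joint density of $(X,\vartheta)$. Integration by parts in $\vartheta$ gives
$$
{\rm E}[(Z-\langle a,\vartheta\rangle)S]=\langle a,\Delta\rangle.
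$$
Now ${\rm E}S^2$ is the sum of the information in the prior and the expected information in the data. The first is at most a constant times $\|\Delta\|^2$, since $\|\nabla\pi\|^2/\pi$ is bounded where $\pi>0$. The conditional variance $\Sigma_\vartheta$ of $X$ satisfies $\Sigma_\vartheta\succeq\frac12LL^T$, so the second is
$$
\tfrac12{\rm E}\|\Sigma_\vartheta^{-1/2}L\Lambda(\Delta)L^T\Sigma_\vartheta^{-1/2}\|^2\le2\langle\Delta,J_n\Delta\rangle.
$$
The Cauchy–Schwarz inequality completes the proof. $\square$

The two bounds have the same order when $\Delta=(I+J_n)^{-1}a$. They do not, however, say for which models and which $a$ they tend to zero.

### 3.3 Example

Consider a constant model for which $HF^T=F^TG$ has no solution. There is then a vector $x$ with $F^Tx=0$ and $F^TGx\ne0$. Put $P=xx^T$ and $\Delta=(P-GPG^T,0)$. Let $\Lambda_0$ have $P$ in the $\Theta_0$ block and zeros elsewhere.

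By induction, $L(\Theta_t)(\Lambda(\Delta)+\Lambda_0)L(\Theta_t)^T=P$. Hence, for $s\ge t$,
$$
L(X_s)(\Lambda(\Delta)+\Lambda_0)L(X_t)^T=F^TG^{s-t}PF=0.
$$
It follows that $\langle\Delta,J_n\Delta\rangle=\|\Pi\Lambda_0\Pi\|^2\le\|P\|^2$ for all $n$, although $F^T\Delta^\omega F\ne0$. By Lemma 2(ii), no estimator of $F^TV^\omega F$ converges in mean square under the normal specification.

Non-uniqueness of this kind is familiar for constant models (Rajamani and Rawlings 2009). It shows that a general theorem must concern a different function of $V^\omega$.

## 4 Forward and backward residuals

In Sections 4 and 5 we assume (2) and (3).

### 4.1 Construction of the residuals

We use two artificial covariance structures to choose linear combinations of the data. Neither is assumed to represent actual beliefs.

The *forward* structure gives $\xi$ the identity variance matrix, so that ${\rm Var}_f(Y)=L(Y)L(Y)^T$. Let $f_t$ be the residual of $X_t$ after projection on $X_1,\dots,X_{t-1}$ in this structure. Put
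$$
Q_t={\rm Var}_f(f_t),\qquad q_t={\rm Tr}\,Q_t=\|L(f_t)\|^2,\qquad P_t={\rm Var}_f(\Theta_t).
$$
Then $L(f_s)L(f_t)^T=0$ for $s\ne t$, and
$$
f_t=\nu_t+F_t^T\omega_t+(\text{terms in }\Theta_0\text{ and in }\omega_s,\nu_s,\ s<t). \tag{9}
$$
Also $P_0=I$ and $P_t=I+G_tP_{t-1}G_t^T\succeq I$.

The *backward* structure depends on a horizon $m\ge2$. The components of $\Theta_m,\omega_2,\dots,\omega_m,\nu_1,\dots,\nu_m$ are linearly independent, because $\omega_1$ has an invertible coefficient in $\Theta_m$. They span $X_1,\dots,X_m$, because $\Theta_{t-1}=G_t^{-1}(\Theta_t-\omega_t)$. We declare these vectors mutually uncorrelated, with
$$
{\rm Var}_b(\Theta_m)=mP_m,\qquad{\rm Var}_b(\omega_t)=I,\qquad{\rm Var}_b(\nu_t)=I.
$$
For $t\le m$, let $b_t$ be the residual of $X_t$ after projection on $X_{t+1},\dots,X_m$ in this structure. Put $R_t={\rm Var}_b(b_t)$ and $\rho_t={\rm Tr}\,R_t$.

Write $b_t=b_t^\circ+d_t$, where $d_t=D_t\Theta_m$ and $b^\circ_t$ is a combination of $\omega_2,\dots,\omega_m,\nu_1,\dots,\nu_m$. For $t<m$,
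$$
b_t^\circ=\nu_t-F_t^TG_{t+1}^{-1}\omega_{t+1}+(\text{terms in }\nu_s,\ s>t,\text{ and in }\omega_s,\ s>t+1). \tag{10}
$$
Thus $f_t$ and $b_t^\circ$ have only $\nu_t$ in common. The term $\nu_t$ also gives $Q_t\succeq I$ and $R_t\succeq I$. The next lemma shows that the remainders $d_t$ are small in total.

**Lemma 3.** *For every horizon $m$,*
$$
\|L(b_t^\circ)\|^2\le\rho_t,\qquad\|L(b_t)\|^2\le2\rho_t,\qquad\sum_{t=1}^m\frac{\|L(d_t)\|^2}{\rho_t}\le\frac pm.
$$

*Proof.* We have $\|L(d_t)\|^2={\rm Tr}(D_tP_mD_t^T)$, so $\rho_t=\|L(b_t^\circ)\|^2+m\|L(d_t)\|^2$. This gives the first two bounds.

In the backward structure, the components of all the vectors $R_t^{-1/2}b_t$ are orthonormal, and each component of $(mP_m)^{-1/2}\Theta_m$ has unit variance. Bessel's inequality gives
$$
\sum_{t=1}^m\|R_t^{-1/2}D_t(mP_m)^{1/2}\|^2\le p.
$$
The third bound follows from $R_t\preceq\rho_tI$. $\square$

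### 4.2 The size of the residuals

Without observability, individual values of $Q_t$ and $R_t$ may be arbitrarily large. Their determinants can nevertheless be controlled in aggregate.

**Lemma 4.** *For $1\le l<m$, with backward horizon $m$,*
$$
\prod_{t=1}^m\det Q_t\le\beta^m,\qquad
\prod_{t=l}^m\det R_t\le(m+1)^p\beta^{2m}\prod_{t=l+1}^m(\det G_t)^{-2}.
$$

*Proof.* We use three standard facts.

- If a positive definite matrix $\Gamma$ is partitioned into state and observation blocks, then $\det\Gamma_{XX}=\det\Gamma\cdot\det(\Gamma^{-1})_{\Theta\Theta}$.
- The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).
- If $A,B\succeq0$, then $\det(I+A+B)\le\det(I+A)\det(I+B)$.

First let $\Gamma={\rm Var}_f(\Theta_0,\dots,\Theta_m,X_1,\dots,X_m)$. Then $\det\Gamma=1$, and $\Gamma^{-1}$ is the matrix of the quadratic form
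$$
\|\theta_0\|^2+\sum_{t=1}^m\|\theta_t-G_t\theta_{t-1}\|^2+\sum_{t=1}^m\|x_t-F_t^T\theta_t\|^2.
$$
The diagonal block for $\theta_t$ is $I+F_tF_t^T+G_{t+1}^TG_{t+1}$, with the $F$ term absent at $t=0$ and the $G$ term absent at $t=m$. The three facts and (2) give $\prod_t\det Q_t=\det\Gamma_{XX}\le\beta^m$.

Next let $\Gamma={\rm Var}_b(\Theta_l,\dots,\Theta_m,X_l,\dots,X_m)$. The map from these variables to $(\omega_{l+1},\dots,\omega_m,\Theta_m,\nu_l,\dots,\nu_m)$ has determinant $\pm\prod_{t=l+1}^m\det G_t$. Therefore
$$
\det\Gamma=\det(mP_m)\prod_{t=l+1}^m(\det G_t)^{-2},
$$
and $\Gamma^{-1}$ is the matrix of
$$
\theta_m^T(mP_m)^{-1}\theta_m+\sum_{t=l+1}^m\|\theta_t-G_t\theta_{t-1}\|^2+\sum_{t=l}^m\|x_t-F_t^T\theta_t\|^2.
$$
For $t<m$, the diagonal block for $\theta_t$ is at most $I+F_tF_t^T+G_{t+1}^TG_{t+1}$. For $t=m$ it is $I+F_mF_m^T+(mP_m)^{-1}$. Hence $\det(\Gamma^{-1})_{\Theta\Theta}\le\beta^m\det(I+(mP_m)^{-1})$, and
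$$
\prod_{t=l}^m\det R_t=\det\Gamma_{XX}\le\beta^m\det(I+mP_m)\prod_{t=l+1}^m(\det G_t)^{-2}.
$$
Finally, since $P_{t-1}\succeq I$,
$$
\det P_t=\det P_{t-1}\det(P_{t-1}^{-1}+G_t^TG_t)\le\det P_{t-1}\det(I+G_t^TG_t).
$$
Thus $\det(I+mP_m)\le(m+1)^p\det P_m\le(m+1)^p\beta^m$. $\square$

### 4.3 Example

Suppose that the model is constant and $HF^T=F^TG$ with $H$ invertible. Then $X_t-HX_{t-1}$ has the form (9), and $X_t-H^{-1}X_{t+1}$ has the form (10). Apart from a telescoping term and a shift of index, the symmetrised product of these two differences is the matrix that Wilkinson and Goldstein use to identify $V^\nu$. The residuals $f_t$ and $b_t$ take the place of these differences when no such $H$ is available.

## 5 Identification of the covariance structure

### 5.1 Products of residuals

For each $t$, form $b_t$ using as horizon the smallest power of two exceeding $t$. Put
$$
M_t=f_tb_t^T,\qquad w_t=\frac1{q_t\rho_t}\le1.
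$$
Given $n\ge2$, let $N$ be the largest power of two not exceeding $n$, and define
$$
s_n=\sum_{t<N}w_t,\qquad\widehat V_n=\frac1{s_n}\sum_{t<N}w_tM_t.
$$
This uses only $X_1,\dots,X_N$. It can be computed in $O(n)$ matrix operations, by one forward Kalman filter and one backward filter on each dyadic block. Projecting $\widehat V_n$ onto the non-negative definite matrices can only reduce its error.

**Lemma 5.** *Under (B1) and (B2), ${\rm E}\|\widehat V_n-V^\nu\|^2\le24p\kappa/s_n$.*

*Proof.* With all sums over $t<N$,
$$
s_n(\widehat V_n-V^\nu)=\sum w_tS_t^\nu+\sum w_t\big(f_t(b_t^\circ)^T-\nu_t\nu_t^T\big)+\sum w_tf_td_t^T.
$$
By (B2), the first sum has mean squared norm at most $\kappa\sum w_t^2\le\kappa s_n$.

For the second sum, write $f_{jt}$ and $b^\circ_{kt}$ for components, and put
$$
A^{jk}=\sum w_tL(f_{jt})^TL(b_{kt}^\circ).
$$
By (9) and (10), the block diagonal part of $\xi^TA^{jk}\xi$ is exactly $\sum w_t\nu_{jt}\nu_{kt}$. The $(j,k)$ entry of the second sum is therefore its off-diagonal part. The rows $L(f_{jt})$ are orthogonal for different $t$, so
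$$
\sum_{j,k}\|A^{jk}\|^2=\sum w_t^2q_t\|L(b_t^\circ)\|^2\le s_n.
$$
By (6), the second sum has mean squared norm at most $2\kappa s_n$.

By the fourth moment bound in (6), the third sum has root mean squared norm at most
$$
\sqrt{6\kappa}\sum w_t\sqrt{q_t}\,\|L(d_t)\|\le\sqrt{6\kappa s_n}\Big(\sum\frac{\|L(d_t)\|^2}{\rho_t}\Big)^{1/2}\le\sqrt{6p\kappa s_n}.
$$
The last step sums the bound of Lemma 3 over $m=2,4,8,\dots$. The result follows since $(1+\sqrt2+\sqrt{6p})^2\le24p$. $\square$

### 5.2 The identified matrices

By (9) and (10), the only state error shared by $f_t$ and $b^\circ_{t-1}$ is $\omega_t$. This leads us to the matrices
$$
U_t=F_t^TV^\omega G_t^{-T}F_{t-1},\qquad t\ge2.
$$

**Theorem 6.** *Let the DLM (1) satisfy (2) and (3), and assume (B1) and (B2).*

*(i) For all $n\ge2$,*
$$
{\rm Var}_n(V^\nu)\le{\rm E}\|\widehat V_n-V^\nu\|^2\le\frac{48\,p\,3^pr^2\beta^6\kappa}{\sum_{t=2}^n\delta_t^2}.
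$$
*In particular, the collection $\{M_t\}$ identifies $V^\nu$ whenever $\sum\delta_t^2=\infty$.*

*(ii) Assume also (B3), and that $\delta_t=\delta$ is constant. Put $\lambda=2^pr^2\beta^3/\delta^2$. For every $n\ge2$ and $\varepsilon>0$ there is a set $\mathcal T\subseteq\{2,\dots,n\}$, determined by the coefficients and omitting at most $\varepsilon n$ of these times, such that*
$$
\sum_{t\in\mathcal T}{\rm Var}_n(U_t)\le C\kappa\lambda^{1/\varepsilon}.
$$
*Here $C$ depends only on $p,r,\beta,\delta$.*

*(iii) Under the assumptions of (ii), if $\|F_t\|_{\rm op}$ and $\|G_t^{-1}\|_{\rm op}$ are at most $K$, then*
$$
\frac1n\sum_{t=2}^n{\rm Var}_n(U_t)\le\frac{C'\kappa}{\log n},
$$
*where $C'$ depends only on $p,r,\beta,\delta,K$. If the coefficients are constant or periodic, then ${\rm Var}_n(U_t)=O(1/n)$ for every $t$.*

*Proof.* (i) By Lemma 5, it suffices to bound $s_n$ from below. For $m=2,4,\dots,N$, let $g_m$ and $h_m$ be the geometric means of $(\det G_t)^2$ and of $\delta_t^2$ over $m/2<t\le m$.

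An $r\times r$ matrix $Q\succeq I$ has $\det Q\ge1$ and ${\rm Tr}\,Q\le r\det Q$. Lemma 4 with $l=m/2$ therefore gives
$$
\Big(\prod_{t=m/2}^{m-1}q_t\rho_t\Big)^{2/m}\le\frac{r^2(m+1)^{2p/m}\beta^6}{g_m}\le\frac{3^pr^2\beta^6}{g_m}.
$$
Applying the arithmetic–geometric mean inequality to the weights in each block,
$$
s_n\ge\frac1{3^pr^2\beta^6}\sum_{m=2,4,\dots,N}\frac m2\,g_m. \tag{11}
$$

Now $g_m\ge h_m+h_m\log(g_m/h_m)$. By (3), the partial sums of $(m/2)\log(g_m/h_m)$ over $m=2,4,\dots$ are non-negative. The $h_m$ are positive and non-increasing, so summation by parts gives $\sum_m h_m(m/2)\log(g_m/h_m)\ge0$. Consequently
$$
\sum_m\frac m2\,g_m\ge\sum_m\frac m2\,h_m\ge\sum_m\frac m2\,\delta_m^2\ge\frac12\sum_{t=2}^{2N-1}\delta_t^2\ge\frac12\sum_{t=2}^n\delta_t^2.
$$
Together with (11), this proves (i).

(ii) In this part, form every backward residual with the single horizon $m=n$. Put $v_t=1/(q_t\rho_{t-1})\le1$. Take any $\Delta\in\mathcal E$, and write $\Lambda=\Lambda(\Delta)$ and $U_t(\Delta)=F_t^T\Delta^\omega G_t^{-T}F_{t-1}$.

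Let $A_t$ be the coefficient of $\nu_{t-1}$ in $f_t$, and $B_t$ the coefficient of $\nu_t$ in $b^\circ_{t-1}$. Then $\|A_t\|^2\le q_t$ and $\|B_t\|^2\le\rho_{t-1}$. The forms $f_t$ and $b_{t-1}^\circ$ share only $\nu_{t-1},\omega_t,\nu_t$, so (9) and (10) give
$$
U_t(\Delta)=-L(f_t)\Lambda L(b_{t-1})^T+A_t\Delta^\nu+\Delta^\nu B_t^T+L(f_t)\Lambda L(d_{t-1})^T. \tag{12}
$$
We bound the sum over $2\le t\le n$ of $v_t$ times the squared norm of each term on the right.

Since $b_{t-1}$ is observable, $L(b_{t-1})=L(b_{t-1})\Pi$. Also
$$
\sum_{t=1}^n q_t^{-1}L(f_t)^TL(f_t)\preceq\sum_{t=1}^nL(f_t)^TQ_t^{-1}L(f_t)=\Pi.
$$
By Lemma 3, the first term therefore contributes at most
$$
2\sum_tq_t^{-1}\|L(f_t)\Lambda\Pi\|^2\le2\|\Pi\Lambda\Pi\|^2=2\langle\Delta,J_n\Delta\rangle.
$$
The second and third terms each contribute at most $n\|\Delta^\nu\|^2$. By Lemma 3 again, the fourth contributes at most $p\|\Lambda\|_{\rm op}^2\le p\|\Delta\|^2$. Hence, for every $\Delta\in\mathcal E$,
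$$
\sum_{t=2}^nv_t\|U_t(\Delta)\|^2\le8p\langle\Delta,(I+J_n)\Delta\rangle+8n\|\Delta^\nu\|^2. \tag{13}
$$

Substitute $\Delta=\vartheta-{\rm E}_n(\vartheta)$, for which $U_t(\Delta)=U_t-{\rm E}_n(U_t)$, and take expectations. Lemma 2(i), applied to an orthonormal basis of eigenvectors of $J_n$, gives
$$
{\rm E}\langle\Delta,(I+J_n)\Delta\rangle\le7\kappa\dim\mathcal E.
$$
Part (i) bounds $n\,{\rm E}\|\Delta^\nu\|^2$ by a constant times $\kappa$. Thus
$$
\sum_{t=2}^nv_t{\rm Var}_n(U_t)\le C\kappa. \tag{14}
$$
Finally, Lemma 4 with $l=1$ gives
$$
\prod_{t=2}^nv_t^{-1}\le r^{2n}(n+1)^p\beta^{3n}\delta^{-2(n-1)}\le\lambda^n.
$$
Each factor on the left is at least one, so at most $\varepsilon n$ of them exceed $\lambda^{1/\varepsilon}$. Let $\mathcal T$ consist of the other times, and apply (14).

(iii) We always have ${\rm Var}_n(U_t)\le{\rm E}\|U_t\|^2\le K^6\kappa$. Take $\varepsilon=2\log\lambda/\log n$ in (ii), so that $\lambda^{1/\varepsilon}=\sqrt n$. The average is then at most $K^6\kappa\varepsilon+C\kappa/\sqrt n$.

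If the period is $\tau$, take $\varepsilon=1/(2\tau)$. The matrix $U_t$ depends only on the residue of $t$ modulo $\tau$, and each residue class has at least $n/(2\tau)-2$ members in $\mathcal T$. $\square$

This recovers both identification conclusions of Wilkinson and Goldstein under (B1)–(B3). If $HF^T=F^TG$ with $H$ invertible, then $F^T\Theta_t$ is the state of a constant DLM with observation matrix $I$, transition matrix $H$ and state errors $F^T\omega_t$. For that model $U_t=F^TV^\omega FH^{-T}$. Hence $V^\nu$ and $F^TV^\omega F$ both have adjusted variance $O(1/n)$.

### 5.3 Example

In the regression (4), part (i) gives ${\rm Var}_n(V^\nu)=O(1/n)$ for every sequence of regressors satisfying (5), whether or not the state variance is constant.

Under (B3), part (ii) concerns $U_t=u_t^TV^\omega u_{t-1}$, and it can identify the whole of $V^\omega$. Suppose that the regressors are drawn in advance, independently, from a distribution that is not carried by a proper subspace and has ${\rm E}\log(1+\|u_1\|)<\infty$. They are then treated as known. We claim that ${\rm Var}_n(V^\omega)=O(1/n)$ for almost every draw.

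Condition (5) holds by the strong law. Choose a basis of $\mathbb R^p$ from the support. By continuity, its elements have disjoint neighbourhoods $\mathcal B_1,\dots,\mathcal B_p$ such that, for some $\eta>0$ and all matrices $A$,
$$
\sum_{i,j}(x_{ij}^TAy_{ij})^2\ge\eta\|A\|^2\qquad\text{whenever }x_{ij}\in\mathcal B_i,\ y_{ij}\in\mathcal B_j.
$$
Almost surely, each pattern $(u_t,u_{t-1})\in\mathcal B_i\times\mathcal B_j$ has a positive limiting frequency. Let $\varepsilon$ be a third of the smallest of these. For large $n$, each pattern occurs at least $\varepsilon n$ times in $\mathcal T$, so
$$
\sum_{t\in\mathcal T}(u_t^TAu_{t-1})^2\ge\varepsilon\eta n\|A\|^2.
$$
Taking $A=V^\omega-{\rm E}_n(V^\omega)$ and using part (ii) proves the claim.

## 6 Sharpness of the rates

### 6.1 Lower bounds

The following bounds apply to all estimators, including the full Bayes posterior expectation.

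**Theorem 7.** *Take the normal specification. There is a constant $c>0$, depending only on $p$ and $r$, with the following properties.*

*(i) For every positive sequence $1\ge\delta_2\ge\delta_3\ge\cdots$, there is a DLM satisfying (2) with $\beta=2^{p+1}$, and with $|\det G_t|=\delta_t$, in which*
$$
{\rm E}\|Z-V^\nu\|^2\ge\frac{c\kappa}{1+\sum_{t=2}^n\delta_t^2}
$$
*for all $n$ and all measurable functions $Z$ of $X_1,\dots,X_n$.*

*(ii) If $p\ge2$, then for each $n\ge4$ there is a DLM with $\det G_t=1$ and $\|F_t\|_{\rm op},\|G_t\|_{\rm op},\|G_t^{-1}\|_{\rm op}\le2$, in which*
$$
\frac1n\sum_{t=2}^n{\rm E}\|Z_t-U_t\|^2\ge\frac{c\kappa}{\log n}
$$
*for all measurable functions $Z_t$ of $X_1,\dots,X_n$.*

*Proof.* (i) Put $\delta_1=1$. Let $F_t$ be the $p\times r$ matrix $e_1e_1^T$, and let $G_t=\delta_t^{1/p}O$, where $O$ permutes the $p$ coordinates cyclically. For $t>p$, put
$$
\alpha_t=(\delta_t\delta_{t-1}\cdots\delta_{t-p+1})^{1/p}\le\delta_{t-p+1},
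$$
and put $\alpha_t=0$ for $t\le p$. Replace the first component of each observation by
$$
Y_{1t}=X_{1t}-\alpha_tX_{1,t-p}=\omega_{1t}+\nu_{1t}-\alpha_t\nu_{1,t-p}+\cdots.
$$
The omitted terms involve only $\Theta_0$ and components $\omega_{is}$ with $i\ne1$. Leave the other components, $X_{it}=\nu_{it}$, unchanged. This transformation is invertible. Since $\omega_{1t}$ occurs only in $Y_{1t}$, we have $L(Y)L(Y)^T\succeq I$.

Take $\Delta=(e_1e_1^T,-e_1e_1^T)$. The only non-zero entries of $L(Y)\Lambda(\Delta)L(Y)^T$ are $-\alpha_t^2$ on the diagonal, and $\alpha_t$ in the two positions linking $Y_{1t}$ with $Y_{1,t-p}$. By (8),
$$
\langle\Delta,J_n\Delta\rangle\le3\sum_{t\le n}\alpha_t^2\le3\sum_{t=2}^n\delta_t^2.
$$
Now apply Lemma 2(ii) with $a=(0,e_1e_1^T)$.

(ii) Put $\ell=\lceil\log_2n\rceil$ and $G_t={\rm diag}(2,\frac12,1,\dots,1)$. For $k\ge1$, let $F_{k\ell}=e_1e_1^T$ and $F_{k\ell-1}=e_2e_1^T$. Let all other $F_t$ vanish. Then $U_{k\ell}=2V_{12}^\omega e_1e_1^T$.

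Replace the observed components that involve the state by
$$
Y_k=2^{1-\ell}\big(X_{1,k\ell}-2^\ell X_{1,(k-1)\ell}\big),\qquad Y_k'=X_{1,k\ell-1}-2^{-\ell}X_{1,(k-1)\ell-1}.
$$
Here and below, terms with a non-positive time index are omitted. The parts of $Y_k$ and $Y_k'$ that involve state errors are, respectively,
$$
\sum_{(k-1)\ell<s\le k\ell}2^{(k-1)\ell+1-s}\omega_{1s}\qquad\text{and}\qquad\sum_{(k-1)\ell\le s<k\ell}2^{s+1-k\ell}\omega_{2s}.
$$
These sums use disjoint sets of coordinates, and each has a coefficient equal to one. All other observed components are distinct observation errors. Hence (8) applies.

Take $\Delta=(e_1e_2^T+e_2e_1^T,0)$. The only non-zero entries of $L(Y)\Lambda(\Delta)L(Y)^T$ are $(\ell-1)2^{2-\ell}$, linking $Y_k$ with $Y_k'$, and $2^{2-2\ell}$, linking $Y_k$ with $Y'_{k+1}$. There are at most $4n/\ell$ such entries, and each is at most $4\ell/n$. Thus
$$
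\langle\Delta,J_n\Delta\rangle\le64\ell/n\le64.
$$
By Lemma 2(ii), every estimator of $V_{12}^\omega$ has mean squared error at least a constant times $\kappa$. Summing over the $\lfloor n/\ell\rfloor\ge n/(2\ell)$ times $k\ell\le n$ gives the result. $\square$

Since ${\rm Var}_n(V^\nu)\le\kappa$ in any case, Theorems 6 and 7 settle the worst-case rate. For each fixed $\beta\ge2^{p+1}$, the worst-case adjusted variance of $V^\nu$ under (2), (3), (B1) and (B2) has exact order
$$
\frac{\kappa}{1+\sum_{t=2}^n\delta_t^2}.
$$
In particular, $V^\nu$ is identified throughout this class *if and only if* $\sum\delta_t^2=\infty$.

### 6.2 Example

Condition (2) cannot simply be omitted. In (4), take $p=1$ and $u_t=t$. Put $Y_1=X_1$ and, for $t\ge2$,
$$
Y_t=\frac{X_t}t-\frac{X_{t-1}}{t-1}=\omega_t+\frac{\nu_t}t-\frac{\nu_{t-1}}{t-1}.
$$
Then (8) applies. For $\Delta=(0,1)$, the matrix on its right is tridiagonal, with entries of order $t^{-2}$ in row $t$. Thus $\langle\Delta,J_n\Delta\rangle$ is bounded, and $V^\nu$ is not identified under the normal specification, although $G_t=1$.

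## 7 Conclusions

Separating observation error from movement of the state does not require that the state be recoverable. It is enough to forecast each observation once from its past and once from its future. Apart from a small remainder, the two forecast errors share only the current observation error, and the transition determinants control their typical size. This gives a distribution-free estimator of $V^\nu$ with the optimal worst-case rate. The same residuals at adjacent times identify the matrices $U_t$ on average, and individually in constant or periodic models.

The rates are sharp for fixed dimensions. Our constants grow exponentially with $p$, and we have not tried to optimise them. For a particular model, the computable bound of Lemma 5 may be much smaller. The matrices $U_t$ also need not exhaust what can be learned about $V^\omega$; any other linear function can be examined through Lemma 2.
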